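# A short proof of the iteration bound for a kernel-function interior-point algorithm for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the iteration bound of Djeffal and Djeffal for semidefinite optimization (SDO) with the kernel function $\psi(t)=(m+1)t^2-(m+2)t+t^{-m}$, $m>4$. Suppose that the algorithm starts from a strictly feasible point with proximity at most $\tau$, where $\tau\ge1$, and that $0<\varepsilon<n\mu^0$. We show that with the default step size it takes at most $4(m+1)^{\frac{3m+4}{2(m+1)}}\Psi_0^{\frac{m+2}{2(m+1)}}\lceil\frac1\theta\log\frac{n\mu^0}{\varepsilon}\rceil$ iterations, where $\Psi_0$ is an explicit bound on the proximity after an update of $\mu$. This is the original bound, with the constant $4$ in place of $6$ and with the number of outer iterations rounded up. The proof rests on Schur triangularization and the convexity of $\psi(\sqrt t)$. It needs neither exponential convexity nor derivatives of matrix functions.

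*Keywords:* semidefinite optimization, interior-point methods, kernel function, iteration bound.

*AMS Subject Classification:* 90C22, 90C51.

## 1 Introduction

In a kernel-function interior-point method (IPM), one univariate function $\psi$ determines both the search direction and the proximity function $\Psi$. Peng, Roos and Terlaky [10] developed such methods for linear optimization and SDO using self-regular functions. Bai, El Ghami and Roos [1] simplified the analysis in the linear case, and El Ghami, Bai and Roos [4] carried the simplified analysis over to SDO. Djeffal and Djeffal [3] applied this scheme to the kernel function considered here.

The scheme has four main ingredients. A matrix inequality for exponentially convex functions, which comes from singular value inequalities, separates the primal and the dual step. The two resulting trace functions are differentiated twice. A step size is found by a worst-case argument with the inverse function of $-\frac12\psi'$. Finally, an extremal result [1, Theorem 3.2] controls the effect of updating $\mu$.

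We prove the main theorem of [3] without any of these ingredients. The average of the scaled primal and dual iterates commutes with the current scaled iterate, so its eigenvalues are obtained by scalar gradient steps on $\psi$. In a Schur basis, a difference of two squares compares this average with the true new iterate. The update of $\mu$ is handled one eigenvalue at a time. Apart from the spectral theorem, the only result of matrix theory that we need is Schur's: *if a real square matrix has only real eigenvalues, then it is upper triangular in some real orthonormal basis* [6, Theorem 2.3.1].

Several of the tools are borrowed. Comparing the eigenvalues of a matrix with its symmetric part by triangularization goes back to Fan [5]. In SDO, comparisons with the symmetric part are used for particular proximity measures and neighborhoods in [2, 7, 9], and the difference of the two scaled directions is familiar from the analysis of full steps [2]. Our use of Jensen's inequality is the usual proof of Peierls' inequality. Lemma 1 and the eigenvalue bound $r$ of Section 4.1 appear in [3], and the counting argument in Section 4.3 is that of [10]; all three are proved again here. What we add is the combination in Theorem 1, which replaces the usual analysis of a damped step, and the direct proof of Lemma 2.

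Section 2 describes the algorithm, and Section 3 collects the properties of the kernel function. Section 4 proves the iteration bound. It also shows that a longer explicit step gives the large- and small-update estimates announced in [3], with constants independent of $m$. Section 5 concludes.

We write $E$ for the identity matrix and $X\succ0$ ($X\succeq0$) for a symmetric positive definite (semidefinite) matrix. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix. A scalar function acts on a symmetric matrix through its eigenvalues.

## 2 Preliminaries

### 2.1 The central path

Let $C,A_1,\dots,A_p$ be symmetric $n\times n$ matrices, with $A_1,\dots,A_p$ linearly independent, and let $b\in\mathbb R^p$. The primal and dual problems are

$$\min\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i,\ i=1,\dots,p,\ X\succeq0\},$$

$$\max\Big\{b^Ty:\ \sum_{i=1}^p y_iA_i+S=C,\ S\succeq0\Big\}.$$

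A feasible triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$. The central path consists of the strictly feasible triples with $XS=\mu E$ for some $\mu>0$.

### 2.2 The search directions

Fix a strictly feasible triple and $\mu>0$. The Nesterov–Todd scaling [8] is

$$D=\big(X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big)^{1/2},\qquad V=\tfrac1{\sqrt\mu}D^{-1}XD^{-1}=\tfrac1{\sqrt\mu}DSD .$$

Thus $V\succ0$, and $V^2$ is similar to $XS/\mu$. Let $v_1,\dots,v_n$ be the eigenvalues of $V$. For a real parameter $m>4$, define

$$\psi(t)=(m+1)t^2-(m+2)t+t^{-m}\quad(t>0),$$

$$\Psi(V)=\sum_{j=1}^n\psi(v_j),\qquad \delta=\tfrac12\|\psi'(V)\| .$$

With $\overline A_i=DA_iD/\sqrt\mu$, the scaled directions are the symmetric matrices that solve

$$\operatorname{Tr}(\overline A_iD_X)=0\ \ (i=1,\dots,p),\qquad \sum_{i=1}^p\Delta y_i\overline A_i+D_S=0,\qquad D_X+D_S=-\psi'(V).\tag{1}$$

This system has a unique solution: it splits $-\psi'(V)$ into a component $D_S$ in the span of the $\overline A_i$ and a component $D_X$ orthogonal to that span. In particular,

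$$\|D_X-D_S\|=\|D_X+D_S\|=2\delta.\tag{2}$$

A step of size $\alpha$ produces $y^+=y+\alpha\Delta y$ and

$$X^+=\sqrt\mu\,D(V+\alpha D_X)D,\qquad S^+=\sqrt\mu\,D^{-1}(V+\alpha D_S)D^{-1}.\tag{3}$$

By (1), the new triple satisfies the linear constraints. When it is strictly feasible, $V^+$ denotes its scaled matrix for the same $\mu$. By (3), $(V^+)^2$ is then similar to $(V+\alpha D_X)(V+\alpha D_S)$.

### 2.3 The interior-point algorithm

The algorithm analyzed in [3] is the following.

> **Input:** $\tau\ge1$ and $0<\theta<1$; a strictly feasible $(X^0,y^0,S^0)$ with $\Psi(V)\le\tau$ for $\mu^0=\operatorname{Tr}(X^0S^0)/n$; an accuracy $0<\varepsilon<n\mu^0$.
>
> Start from $(X^0,y^0,S^0)$ and $\mu=\mu^0$. While $n\mu\ge\varepsilon$, perform an *outer iteration*:
>
> 1. Replace $\mu$ by $(1-\theta)\mu$.
> 2. While $\Psi(V)>\tau$, perform an *inner iteration*: solve (1), choose a step size $\alpha$, and move to $(X^+,y^+,S^+)$.

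The listing in [3] mentions $\tau<1$ and the classical Newton system, but its analysis and main theorem use $\tau\ge1$ and the direction (1), as we do. The *total number of iterations* means the total number of inner iterations.

## 3 Properties of the kernel function

Throughout, we put

$$c=(m+1)(m+2),\qquad \nu=\frac{m+2}{2(m+1)}\in\Big(\frac12,\frac35\Big).$$

We have

$$\psi'(t)=2(m+1)t-(m+2)-mt^{-m-1},\qquad \psi''(t)=(m+1)(2+mt^{-m-2}).$$

Hence $\psi(1)=\psi'(1)=0$, $\psi''>2(m+1)$, and $\psi''(t)\le c$ for $t\ge1$. Also, the function

$$\psi(\sqrt t)=(m+1)t-(m+2)\sqrt t+t^{-m/2}\tag{4}$$

is convex, since each of its three terms is convex.

**Lemma 1.** *We have*

$$(m+1)(t-1)^2\le\psi(t)\le\frac{\psi'(t)^2}{4(m+1)}\quad(t>0),\qquad \psi(t)\le\frac c2(t-1)^2\quad(t\ge1).$$

*In particular, $\delta^2\ge(m+1)\Psi(V)$.*

*Proof.* The first and third inequalities are Taylor's formula at $1$. Taylor's formula at $t$ gives the second:

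$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+(m+1)(1-t)^2\ge\psi(t)-\frac{\psi'(t)^2}{4(m+1)}.$$

Summing it over the eigenvalues of $V$ gives the last assertion. □

An update of $\mu$ replaces $V$ by $V/\sqrt{1-\theta}$.

**Lemma 2.** *If $\Psi(V)\le\tau$, then*

$$\Psi\Big(\frac V{\sqrt{1-\theta}}\Big)\le\Psi_0:=\frac{(m+1)(m+2)}{2(1-\theta)}\Big(\theta\sqrt n+\sqrt{\frac\tau{m+1}}\Big)^2.\tag{5}$$

*Proof.* Let $s=\sqrt{1-\theta}$. We claim that, for all $t>0$,

$$\psi(t/s)\le\frac c{2s^2}\Big(\theta+\sqrt{\frac{\psi(t)}{m+1}}\Big)^2 .$$

If $t\le s$, then $\psi(t/s)\le\psi(t)$, because $\psi$ decreases on $(0,1]$, and the right-hand side is at least $\psi(t)$. If $t>s$, then Lemma 1 gives $\psi(t/s)\le\frac c{2s^2}(t-s)^2$ and

$$0<t-s\le(1-s)+|t-1|\le\theta+\sqrt{\psi(t)/(m+1)}.$$

This proves the claim. Now sum over $t=v_1,\dots,v_n$ and apply the triangle inequality in $\mathbb R^n$. □

Our $\Psi_0$ is the bound in [3, (21)]. The quantity called $\Psi_0$ in [3, (22)] has $\theta n$ in place of $\theta\sqrt n$, so our results also hold with that larger value.

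## 4 Analysis of the algorithm

### 4.1 The step size

Define

$$r=\Big(1+\frac{2\delta}m\Big)^{-\frac1{m+1}},\qquad \widehat\alpha=\frac{r^{m+2}}{3c}=\frac1{3c\,(1+2\delta/m)^{2\nu}},\qquad \overline\alpha=\frac1{3c\,\delta^{2\nu}} .$$

Here $\overline\alpha$ is the default step size of [3, (32)]. In an inner iteration we have $\Psi(V)>1$, so $\delta>2$ by Lemma 1. Since $m>4$, it follows that $1+2\delta/m\le\delta$, and hence $\overline\alpha\le\widehat\alpha$.

**Lemma 3.** *Let $0<\alpha\le\widehat\alpha$ and $\rho=r-2\alpha\delta$. Then $v_j\ge r$ for all $j$, $\rho>0$, and*

$$\psi''(t)\le\frac1{2\alpha},\qquad -\psi'(t)\le\frac t{2\alpha}\qquad\text{for all }t\ge\rho.\tag{6}$$

*Proof.* If $v_j\le1$, then $2\delta\ge-\psi'(v_j)\ge m(v_j^{-m-1}-1)$, which gives $v_j\ge r$. If $v_j>1$, then $v_j\ge r$ because $r\le1$.

Since $2\delta r^{m+1}\le m$, we have $2\alpha\delta\le\frac{mr}{3c}\le\frac r{3(m+2)}$. So $0<\rho\le1$, and Bernoulli's inequality gives $\rho^{m+2}\ge\frac23r^{m+2}\ge2c\alpha$. For $t\ge\rho$, the two quantities

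$$\psi''(t)=(m+1)(2+mt^{-m-2})\qquad\text{and}\qquad-\psi'(t)/t\le(m+2)t^{-1}+mt^{-m-2}$$

are therefore at most $c\rho^{-m-2}\le\frac1{2\alpha}$. □

### 4.2 Decrease of the proximity function

**Theorem 1.** *For $0<\alpha\le\widehat\alpha$, the new iterate is strictly feasible and*

$$\Psi(V^+)\le\Psi(V)-\tfrac32\alpha\delta^2 .$$

*Proof.* Put

$$M=V-\tfrac\alpha2\psi'(V),\qquad Q=\tfrac\alpha2(D_X-D_S).$$

Then $V+\alpha D_X=M+Q$ and $V+\alpha D_S=M-Q$. By (2), $\|M-V\|=\|Q\|=\alpha\delta$. Lemma 3 now shows that the eigenvalues of $M$ are at least $r-\alpha\delta$, and those of $M\pm Q$ are at least $\rho>0$. By (3), the new iterate is strictly feasible.

*From $V$ to $M$.* The eigenvalues of $M$ are $a_j=v_j-\frac\alpha2\psi'(v_j)$. Both $a_j$ and $v_j$ lie in $[\rho,\infty)$, so Taylor's formula and (6) give

$$\Psi(M)\le\sum_j\Big(\psi(v_j)-\frac\alpha2\psi'(v_j)^2+\frac\alpha{16}\psi'(v_j)^2\Big)=\Psi(V)-\frac74\alpha\delta^2.\tag{7}$$

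*From $M$ to $V^+$.* Let $w_1,\dots,w_n$ be the eigenvalues of $V^+$, so that $(M+Q)(M-Q)$ has the eigenvalues $w_i^2$. Take an orthonormal basis $u_1,\dots,u_n$ in which this product is triangular. Its diagonal entries are its eigenvalues, so after renumbering the $w_i$,

$$w_i^2=u_i^T(M+Q)(M-Q)u_i=\|Mu_i\|^2-\|Qu_i\|^2 .$$

Since $\|Mu_i\|\ge r-\alpha\delta$ and $\|Qu_i\|\le\alpha\delta$, this implies $\|Mu_i\|\ge w_i\ge\|Mu_i\|-\|Qu_i\|\ge\rho$. Hence, by (6),

$$\psi(w_i)-\psi(\|Mu_i\|)=\int_{w_i}^{\|Mu_i\|}\!\!-\psi'(t)\,dt\le\frac{\|Mu_i\|^2-w_i^2}{4\alpha}=\frac{\|Qu_i\|^2}{4\alpha}.$$

Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $M$ for $a_1,\dots,a_n$. The weights $(u_i^Te_j)^2$ sum to $1$ over either index, and $\|Mu_i\|^2=\sum_j(u_i^Te_j)^2a_j^2$. Jensen's inequality for the convex function (4) gives

$$\psi(\|Mu_i\|)\le\sum_j(u_i^Te_j)^2\psi(a_j).$$

Adding the last two displays and summing over $i$, we obtain

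$$\Psi(V^+)\le\Psi(M)+\frac{\|Q\|^2}{4\alpha}=\Psi(M)+\frac14\alpha\delta^2 .$$

Together with (7), this proves the theorem. □

### 4.3 Iteration bound

**Theorem 2.** *Let $m>4$, and let the input be as in Section 2.3. Suppose that each inner iteration uses the default step size $\overline\alpha$, or any other $\alpha\in[\overline\alpha,\widehat\alpha]$. Then the total number of iterations is at most*

$$4(m+1)^{\frac{3m+4}{2(m+1)}}\,\Psi_0^{\frac{m+2}{2(m+1)}}\Big\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\Big\rceil.\tag{8}$$

*If $\frac1\theta\log\frac{n\mu^0}\varepsilon\ge\frac43$, which holds for every $\theta$ when $\varepsilon\le n\mu^0/4$, it is therefore at most*

$$6(m+1)^{\frac{3m+4}{2(m+1)}}\,\Psi_0^{\frac{m+2}{2(m+1)}}\,\frac1\theta\log\frac{n\mu^0}\varepsilon.\tag{9}$$

*Proof.* Let $\Psi$ and $\Psi_+$ be the values of the proximity function before and after an inner iteration. Theorem 1 and Lemma 1 give

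$$\Psi-\Psi_+\ge\frac32\overline\alpha\delta^2=\frac{\delta^{2-2\nu}}{2c}\ge\frac{((m+1)\Psi)^{1-\nu}}{2c}.$$

Since $t^\nu$ is concave,

$$\Psi^\nu-\Psi_+^\nu\ge\nu\Psi^{\nu-1}(\Psi-\Psi_+)\ge\frac{\nu(m+1)^{1-\nu}}{2c}=\frac1{4(m+1)^{1+\nu}}.$$

By Lemma 2, $\Psi^\nu\le\Psi_0^\nu$ after each update of $\mu$, and $\Psi^\nu$ is never negative. So an outer iteration contains at most $4(m+1)^{1+\nu}\Psi_0^\nu$ inner iterations, where $1+\nu=\frac{3m+4}{2(m+1)}$.

Because $1-\theta<e^{-\theta}$, there are at most $\lceil\frac1\theta\log\frac{n\mu^0}\varepsilon\rceil$ outer iterations. This proves (8). Finally, $4\lceil x\rceil\le6x$ for $x\ge\frac43$, which gives (9). □

The same proof covers any line search that keeps the iterate strictly feasible and lowers $\Psi$ at least as much as the step $\overline\alpha$ does.

**Remark.** Formula (9) is the bound of [3, Theorem 2], where the rounding of the number of outer iterations is omitted. One must either round or restrict $\varepsilon$. Indeed, start on the central path and choose $\theta$ so close to $1$ that $n\psi(1/\sqrt{1-\theta})>\tau$. Then the algorithm performs an inner iteration for every $\varepsilon<n\mu^0$, whereas (9) tends to $0$ as $\varepsilon\to n\mu^0$.

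The paper [3] also announces estimates for large- and small-update methods. For fixed $m$ they follow by substituting (5) into (9). That substitution does not give the announced dependence on $m$, but the step $\widehat\alpha$ does.

**Corollary 1.** *Let $m>4$ and $\varepsilon\le n\mu^0/4$, and use the step size $\widehat\alpha$. With constants independent of $m$ and $n$, the total number of iterations is*

- *$O\big(m^{\frac{3m+1}{2m}}n^{\frac{m+1}{2m}}\log\frac{\operatorname{Tr}(X^0S^0)}\varepsilon\big)$ if $\theta$ is fixed and $1\le\tau=O(n)$;*
- *$O\big(m^{\frac{3m+1}{2m}}\sqrt n\,\log\frac{\operatorname{Tr}(X^0S^0)}\varepsilon\big)$ if $\theta=\Theta(1/\sqrt n)$ is bounded away from $1$ and $1\le\tau=O(1)$.*

*Proof.* Put $z=\Psi(V)/m$, so that $\delta\ge m\sqrt z$ by Lemma 1. The decrease $\frac32\widehat\alpha\delta^2$ guaranteed by Theorem 1 is an increasing function of $\delta$. Using $c<2m^2$ and $3^{2\nu}<4$, we see that an inner iteration lowers $z$ by at least

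$$\frac{mz}{2c(1+2\sqrt z)^{2\nu}}\ge\frac{\min\{z,z^{1-\nu}\}}{16m}.$$

While $z\ge1$, concavity shows that $z^\nu$ drops by at least $\frac1{32m}$ per iteration. Once $z<1$, each iteration multiplies $z$ by at most $1-\frac1{16m}$, and the inner loop ends no later than when $z\le1/m$. So an outer iteration contains at most

$$32m(\Psi_0/m)^\nu+\lceil16m\log m\rceil$$

inner iterations. By (5), $\Psi_0=O(m^2n)$ in the first case and $\Psi_0=O(m^2)$ in the second. The count is then $O(m^{1+\nu}n^\nu)$ and $O(m^{1+\nu})$, respectively. Multiply by the number of outer iterations and use $\nu<\frac{m+1}{2m}$. □

## 5 Conclusion

The iteration bound of [3] follows from three scalar lemmas and one triangularization, and the proof gives a smaller constant. The proof of Theorem 1 uses the kernel function only through Lemma 3 and the convexity of $\psi(\sqrt t)$. It therefore applies to any other kernel function with this convexity property, for any step size at which the conclusions of Lemma 3 hold. We have not considered the extension to general symmetric cones.

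## References

[1] Y.Q. Bai, M. El Ghami and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim. **15** (2004) 101–128.

[2] E. de Klerk, *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*, Kluwer Academic Publishers, Dordrecht, 2002.

[3] E.A. Djeffal and L. Djeffal, *A path following interior-point algorithm for semidefinite optimization problem based on new kernel function*, J. Math. Model. **4** (2016) 35–58.

[4] M. El Ghami, Y.Q. Bai and C. Roos, *Kernel-function based algorithms for semidefinite optimization*, RAIRO Oper. Res. **43** (2009) 189–199.

[5] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations II*, Proc. Natl. Acad. Sci. USA **36** (1950) 31–35.

[6] R.A. Horn and C.R. Johnson, *Matrix Analysis*, Cambridge University Press, Cambridge, 1985.

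[7] Y. Li and T. Terlaky, *A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log\frac{\operatorname{Tr}(X^0S^0)}{\epsilon})$ iteration complexity*, SIAM J. Optim. **20** (2010) 2853–2875.

[8] Y.E. Nesterov and M.J. Todd, *Primal-dual interior-point methods for self-scaled cones*, SIAM J. Optim. **8** (1998) 324–364.

[9] J. Peng, C. Roos and T. Terlaky, *New complexity analysis of the primal-dual method for semidefinite optimization based on the Nesterov–Todd direction*, J. Optim. Theory Appl. **109** (2001) 327–343.

[10] J. Peng, C. Roos and T. Terlaky, *Self-regular functions and new search directions for linear and semidefinite optimization*, Math. Program. **93** (2002) 129–171.
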